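\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}

\title{The Exact Memory--Rate Tradeoff for $K$-User Secure Coded Caching
at Low and High Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the first and last segments of the zero-error memory--rate
tradeoff of secure coded caching for $K\ge3$ users and $N\ge2$ files,
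with no restriction on placement or delivery. Let $M$ and $R$ be the cache
size and the worst-case rate in file units. For $N\ge3$ and
$(N,K)\ne(3,3)$, the optimal rate is $K-\binom K2(M-1)/(N-1)$ on
$1\le M\le1+(N-1)/(K-1)$. The recently discovered three-file, three-user
corner is therefore the only exception to this formula among systems with
at least three files and three users. For every $N\ge2$, we also find the
optimal rate for all $M\ge1+(N-1)(K-2)/2$. For $N=2$, a new family of
linear codes enlarges both ranges. It gives the entire tradeoff for two
files and four users, which has a new corner at $(M,R)=(3/2,3/2)$.
The low-memory converse derives two bounds from demands with repeated
requests and eliminates between them the file information held by all
caches together. For the other systems with $K\ge4$, an intermediate
memory interval remains open.
\end{abstract}

\section{Introduction}\label{sec:introduction}

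In secure coded caching, a single broadcast must give each of $K$ users the
file it requests and must tell it nothing about the rest of an $N$-file
library \cite{ravindrakumar2017private}. The caches are filled in advance,
so the same stored content has to support decoding and secrecy under every
demand. The basic question is how the least worst-case rate $R$ depends on
the cache size $M$, both measured in files. Fang, Liu, and Kang recently
answered it for three users \cite{fang2026three}. For $K\ge4$ and $N\ge3$,
to our knowledge, only the two endpoints of the tradeoff were known exactly
\cite{fang2025secure}. We determine a segment at each end for all such
systems. For three users the two segments meet, and they give back the
result of \cite{fang2026three} for $N\ge4$. For two files, we construct
codes that improve on the known ones and settle the four-user case.

\subsection{Related Work}

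The shared-link caching model is due to Maddah-Ali and Niesen
\cite{maddahali2014fundamental}. Without a security constraint, Yu et al.\
found the optimal rate under uncoded placement \cite{yu2018uncoded}. They
later introduced a successive-decoding converse for arbitrary placement
\cite{yu2019factor}, which shows that the first segment of the
Maddah-Ali--Niesen curve is optimal when $N\ge K(K+1)/2$. Some condition on
the library is needed there, because coded placement improves that segment
when $N\le K$ \cite{chen2016small}. Tian \cite{tian2018symmetry} showed how
file and user symmetry simplifies converse proofs.

Ravindrakumar et al.\ \cite{ravindrakumar2017private} formulated the secure
problem. They gave a scheme based on secret sharing and multicast keys,
together with cut-set bounds. Later schemes lower the average rate under
repeated requests \cite{suthan2017common} or the subpacketization
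\cite{meel2021pda}. Fang et al.\ \cite{fang2025secure} proved that the
optimal rate at $M=1$ is $K$ for $N\ge3$ and $K-1$ for $N=2$, and that the
least memory at $R=1$ is $(N-1)(K-1)$. For two files, they proved
$(K-1)(K-2)M+2R\ge K(K-1)$ and attained this line for $M\le K/(K-1)$.
The complete two-user tradeoff appears in \cite{fang2026multiaccess}.

The closest work is the three-user characterization \cite{fang2026three}.
For $N\ge4$, its boundary is formed by $R\ge1$ and
\begin{equation}
 3M+(N-1)R\ge3N,\qquad M+(3N-5)R\ge5N-7.
 \label{eq:three-user}
\end{equation}
For $N=3$, the first inequality fails, because a code attains $(3/2,2)$.
We use two ideas from that paper. One is to express both repeated and
distinct demands through the file information held by groups of caches.
The other is to single out one broadcast in a family of broadcasts and
apply security to it.

A stronger model also hides the users' requests. For that model, Fang et
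al.\ \cite{fang2026joint} achieved the points
$\bigl(1+(N-1)t/(K-t),\,K/(t+1)\bigr)$ by secret-sharing differences of
files. These points are achievable in the present model, and we use them.
They also obtained an exact high-memory segment from demands in which one
user at a time departs from a common request. Our high-memory proof uses
the same demands. Their bound does not hold in the present model, where
rate one needs one file less of memory. The difference lies in the demand
in which all users request the same file. Demand privacy forces its
broadcast to be independent of the library, whereas file security allows
the server to send the file in the clear.

Our two-file codes are written in exterior algebra. Related alternating
structures occur in cache-aided linear function retrieval
\cite{wan2021function} and in regenerating codes
\cite{duursma2021multilinear}. When one file is fixed, a two-file secure
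code is a protocol for conditional disclosure of the other; see
\cite{applebaum2018amortization} for constant-rate protocols of that kind.

\subsection{Results}

Let $K\ge3$. For $N\ge3$ and $(N,K)\ne(3,3)$, we prove
\begin{equation}
 \binom K2(M-1)+(N-1)R\ge K(N-1).
 \label{eq:low}
\end{equation}
This bound is attained on the segment from $(1,K)$ to
$\bigl(1+\frac{N-1}{K-1},\frac K2\bigr)$ and at no larger memory. The
library need not be large: three files suffice for every $K\ge4$.
In particular, the improvement of this segment found in
\cite{fang2026three} for $N=K=3$ occurs in no other system with $N,K\ge3$.

For every $N\ge2$, we prove
\begin{equation}
 M+\left[\binom K2(N-1)-(K-1)\right](R-1)\ge(N-1)(K-1).
 \label{eq:high}
\end{equation}
This bound is attained on the segment from
$\bigl(1+\frac{(N-1)(K-2)}2,\frac K{K-1}\bigr)$ to $((N-1)(K-1),1)$.
Setting $K=3$ in \eqref{eq:low} and \eqref{eq:high} gives
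\eqref{eq:three-user}.

For $N=2$, we construct codes that achieve
\begin{equation}
 (M,R)=\left(\frac{K-1}{K-1-t},\ \frac{K-1}{t+1}\right),
 \qquad t=0,\ldots,K-2.
 \label{eq:new-points}
\end{equation}
They serve $K$ users with the memory and rate that the scheme of
\cite{fang2026joint} needs for $K-1$ users. The cases $t=0$ and $t=K-2$ are
the endpoints found in \cite{fang2025secure}. We show that the cases $t=1$
and $t=K-3$ are also optimal. For $K=4$ they coincide at $(3/2,3/2)$ and
complete the boundary. Memory sharing among the points of
\cite{fang2025secure,fang2026joint} gives rate $11/6$ at that memory.

For $K\ge4$ and $(N,K)\ne(2,4)$, there is a memory interval between the two
segments on which we do not determine the optimal rate.

\subsection{Proof Ideas}

We call a list of requests a \emph{staircase} if it begins with several
requests for one file and continues with requests for distinct new files.
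A staircase gives two inequalities for the placement. Decoding limits the
rate saving $K-R$, and security limits the dependence among the caches once
the library is known. We add these inequalities over all lengths of the
initial run. Every placement term then cancels, except for
\[
 u=I(W_2,\ldots,W_N;Z_1,\ldots,Z_K\mid W_1),
\]
where $W_i$ is file $i$, $Z_k$ is cache $k$, and information is measured in
files. For a symmetric code, the result is
\[
 (N-1)(K-R)\le\binom{K-1}2(M-1)+u.
\]

A second bound comes from demands for only two files. We cover the users
by two staircases that share one user and list the two files in opposite
orders. This shows that a large $u$ leaves little room for keys common to
several caches. Repeated requests then become expensive, and we obtain
\[
 2(N-1)(K-R)\le2(N-1)\binom{K-1}2(M-1)-\bigl[(N-2)(K-2)-2\bigr]u.
\]
When $(N-2)(K-2)\ge2$, a nonnegative combination of the two bounds
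eliminates $u$ and gives \eqref{eq:low}. Among $N,K\ge3$, this condition
fails only at $N=K=3$.

In the two-file construction, the server draws a random alternating tensor
whose syndrome is $W_1-W_2$. Each user stores the coordinates that carry
its index. A demand splits the tensor into four components. The server
sends one in the clear and uses a second as a pad for $W_1$. The syndrome
relation makes the same broadcast an encryption of $W_2$ under the third
component. Each user can compute the pad of its own file, and its
observation is unchanged when the other file and its pad are shifted
together.

Section~\ref{sec:model} gives the model and the main theorem, and
Section~\ref{sec:independence} collects basic consequences of security.
The staircase inequalities are proved in Section~\ref{sec:local}, and the
two-file codes are built in Section~\ref{sec:two-file}.
Sections~\ref{sec:low} and~\ref{sec:high} prove \eqref{eq:low} and
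\eqref{eq:high} and finish the proof of the theorem. The appendix reviews
the known codes that we use.

\section{Model and Exact Segments}\label{sec:model}

We use the model of \cite{ravindrakumar2017private,fang2026three} with
$K\ge3$ users and $N\ge2$ files, and we put
\[
 n=N-1.
\]
Let $[m]=\{1,\ldots,m\}$. A set or range used as a subscript denotes the
corresponding tuple, as in $W_{[i]}$ and $Z_{2:j}$. An empty range denotes
the empty tuple.

The files $W_1,\ldots,W_N$ are independent and uniform on a finite alphabet
$\mathcal W$ with $|\mathcal W|\ge2$. We take logarithms to base
$|\mathcal W|$, so each file has entropy one. The server holds randomness
$S$ independent of the files. A code specifies a cache $Z_k$ for each user
$k\in[K]$ and a broadcast $X_{\bm d}$ for each public demand
$\bm d\in[N]^K$. All of these are finite-valued functions of $(W_{[N]},S)$,
so they have a joint distribution. For all $k$ and $\bm d$, the code must
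satisfy
\begin{align}
 H(W_{d_k}\mid Z_k,X_{\bm d})&=0,\label{eq:decode}\\
 I\bigl(W_{[N]\setminus\{d_k\}};Z_k,X_{\bm d}\bigr)&=0.\label{eq:secure}
\end{align}
A demand is \emph{nonconstant} if at least two different files are
requested.

The pair $(M,R)$ is achievable if, for each $\epsilon>0$, some code has
cache alphabets of logarithmic size at most $M+\epsilon$ and broadcast
alphabets of logarithmic size at most $R+\epsilon$. Let $R^\star_{N,K}(M)$
be the infimum of the rates achievable with memory $M$. Running
independently randomized codes on disjoint parts of the files shows that
the achievable region is convex.

All our bounds on $(M,R)$ are linear, so they survive the limit
$\epsilon\downarrow0$. In the converse proofs we may therefore fix a code
with
\begin{equation}
 H(Z_k)\le M,\qquad H(X_{\bm d})\le R\qquad\text{for all }k,\bm d.
 \label{eq:budget}
\end{equation}

\subsection{Exact Segments}

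\begin{theorem}[Exact Tradeoff at Low and High Memory]\label{thm:main}
Let $K\ge3$ and $N\ge2$.
\begin{enumerate}[label=(\roman*)]
\item If $N\ge3$ and $(N,K)\ne(3,3)$, then
\begin{equation}
 R^\star_{N,K}(M)=K-\binom K2\frac{M-1}{N-1},
 \qquad 1\le M\le1+\frac{N-1}{K-1}.
 \label{eq:main-low}
\end{equation}
For every larger $M$, the optimal rate lies strictly above this line.
\item For $M\ge1+(N-1)(K-2)/2$,
\begin{equation}
 R^\star_{N,K}(M)=\max\left\{
 1+\frac{2\bigl((N-1)(K-1)-M\bigr)}{(K-1)\bigl(K(N-1)-2\bigr)},\ 1\right\}.
 \label{eq:main-high}
\end{equation}
\item If $N=2$, then \eqref{eq:main-high} holds for all $M\ge(K-1)/2$, and
\begin{equation}
 R^\star_{2,K}(M)=K-1-\binom{K-1}2(M-1),
 \qquad 1\le M\le\frac{K-1}{K-2}.
 \label{eq:main-two}
\end{equation}
In particular, for every $M\ge1$,
\begin{equation}
 R^\star_{2,4}(M)=\max\left\{6-3M,\ 2-\frac M3,\ 1\right\}.
 \label{eq:main-four}
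\end{equation}
\end{enumerate}
\end{theorem}

The exclusion in (i) is necessary. For $N=K=3$ and $M=3/2$, formula
\eqref{eq:main-low} would give $9/4$, but the optimum is $2$
\cite{fang2026three}.

Achievability in (i) and (ii) rests on the following known codes. Short
descriptions and proofs are given in the appendix.

\begin{proposition}[Known Achievable Points]\label{prop:known}
The points
\[
 P_t=\left(1+\frac{nt}{K-t},\ \frac K{t+1}\right),\qquad t=0,\ldots,K-1,
\]
are achievable \cite[Theorem~1]{fang2026joint}. So is $(n(K-1),1)$
\cite[Theorem~2]{fang2025secure}.
\end{proposition}

\section{Symmetry, Independence, and Residual Entropies}
\label{sec:independence}

The facts in this section are stated for three users in
\cite{fang2026three}. We include the proofs for general $K$.

\subsection{Symmetric Placement}

We call a code \emph{symmetric} if $H(W_{\mathcal I},Z_{\mathcal J})$
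depends on $\mathcal I\subseteq[N]$ and $\mathcal J\subseteq[K]$ only
through their sizes. We will need no symmetry of the broadcasts.

\begin{proposition}[Symmetrization \cite{tian2018symmetry,fang2026three}]
\label{prop:sym}
If some code satisfies \eqref{eq:budget}, then a symmetric code does.
\end{proposition}

\begin{proof}
Take $N!\,K!$ independent copies of the code, and relabel the files and
users of each copy by a different pair of permutations. Concatenate the
files, the caches, and the broadcasts. Every entropy of the new code is a
sum over the copies. Hence \eqref{eq:decode} and \eqref{eq:secure} still
hold, and so does \eqref{eq:budget} in the new file unit. A further
relabeling only permutes the terms of the sum.
\end{proof}

\subsection{Consequences of Security}

By \eqref{eq:decode}, the requested file can be added to the observation
in \eqref{eq:secure}:
\begin{equation}
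 I\bigl(W_{[N]\setminus\{d_k\}};W_{d_k},Z_k,X_{\bm d}\bigr)=0.
 \label{eq:view}
\end{equation}

\begin{lemma}[Library Independence]\label{lem:independent}
Each cache $Z_k$ is independent of $W_{[N]}$. For nonconstant $\bm d$, the
broadcast $X_{\bm d}$ is independent of $W_{[N]}$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:view} to a demand with $d_k=2$ to get $I(W_1;Z_k)=0$, and
to a demand with $d_k=1$ to get $I(W_{2:N};Z_k\mid W_1)=0$. The chain rule
gives the first claim. If $d_k\ne d_l$, then \eqref{eq:view} gives
$I(W_{d_k};X_{\bm d})=0$ at user $l$ and
$I(W_{[N]};X_{\bm d}\mid W_{d_k})=0$ at user $k$. This proves the second.
\end{proof}

\begin{lemma}[Residual Entropies]\label{lem:residual}
For nonconstant $\bm d$ and every user $k$,
\begin{align}
 H(Z_k\mid W_{d_k},X_{\bm d})&\le H(Z_k)-1,\label{eq:res-cache}\\
 H(X_{\bm d}\mid W_{d_k},Z_k)&\le R-1.\label{eq:res-broadcast}
\end{align}
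In particular, $M\ge1$ and $R\ge1$.
\end{lemma}

\begin{proof}
By decoding and Lemma~\ref{lem:independent},
\[
 H(Z_k)\ge H(Z_k\mid X_{\bm d})=H(W_{d_k},Z_k\mid X_{\bm d})
 =1+H(Z_k\mid W_{d_k},X_{\bm d}).
\]
The same computation applies with $Z_k$ and $X_{\bm d}$ exchanged.
\end{proof}

\section{Staircase Converse Bounds}\label{sec:local}

\subsection{Placement Coordinates}

Fix a symmetric code satisfying \eqref{eq:budget}. Let $z=H(Z_k)$ be the
common cache entropy, and put
\[
 a=z-1\le M-1.
\]
For $j\in[K]$, define
\begin{align}
 \Psi(j,i)&=jz-H(Z_{[j]}\mid W_{[i]}),&&i\in[N],\nonumber\\
 c_{j,i}&=I(W_{i+1};Z_{[j]}\mid W_{[i]})=\Psi(j,i+1)-\Psi(j,i),&&i\in[n].
 \label{eq:c}
\end{align}
By Lemma~\ref{lem:independent}, $H(Z_k\mid W_{[i]})=z$. Thus
$\Psi(j,i)\ge0$ is the total correlation of $j$ caches given $i$ files.
It also follows that $\Psi(1,i)=c_{1,i}=0$ and
\begin{equation}
 H(Z_{2:j}\mid Z_1,W_{[i]})=(j-1)z-\Psi(j,i).
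 \label{eq:conditional-caches}
\end{equation}
Symmetry and the independence of the files give
$c_{j,i}=I(W_N;Z_{[j]},W_{[i]})$, so
\begin{equation}
 c_{j,1}\le c_{j,2}\le\cdots\le c_{j,n}.
 \label{eq:monotone}
\end{equation}
Finally, let
\[
 u=I(W_{2:N};Z_{[K]}\mid W_1)=\sum_{i=1}^nc_{K,i}.
\]
By \eqref{eq:monotone} and $H(W_{2:N})=n$,
\begin{equation}
 nc_{K,1}\le u\le n.
 \label{eq:u-range}
\end{equation}

\subsection{One Staircase}

\begin{definition}[Staircase]
Let $1\le r\le j\le K$ and $j-r\le n$. A demand has an
\emph{$(r,j)$-staircase} on users $1,\ldots,j$ if
\[
 d_1=\cdots=d_r=1,\qquad d_{r+i}=i+1\quad\text{for }i\in[j-r].
\]
The requests of the other users are arbitrary. The \emph{saving} of the
staircase is
\begin{equation}
 \sigma(r,j)=\Psi(r,1)+\sum_{i=1}^{j-r}c_{r+i,i}.
 \label{eq:sigma}
\end{equation}
\end{definition}

The first term measures what the $r$ users with a common request share.
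Each later term measures what the caches listed so far already hold about
the next requested file.

\begin{lemma}[Staircase Inequalities]\label{lem:staircase}
Let $X$ be the broadcast for a nonconstant demand with an
$(r,j)$-staircase on users $1,\ldots,j$. For $j-r+1\le m\le N$,
\begin{align}
 I(X;Z_{2:j},W_{2:m}\mid Z_1,W_1)&\ge j-1-\sigma(r,j),
 \label{eq:stair-info}\\
 H(Z_{2:j}\mid Z_1,X,W_{[m]})&\le(j-1)a-\Psi(j,m)+\sigma(r,j).
 \label{eq:stair-residual}
\end{align}
Both inequalities remain valid after any relabeling of users and files.
\end{lemma}

\begin{proof}
Users $2,\ldots,r$ request $W_1$. By \eqref{eq:res-cache} and
subadditivity, $H(Z_{2:r}\mid Z_1,W_1,X)\le(r-1)a$. Together with
\eqref{eq:conditional-caches}, this gives
\[
 I(X;Z_{2:r}\mid Z_1,W_1)\ge(r-1)z-\Psi(r,1)-(r-1)a=r-1-\Psi(r,1).
\]
For $i\in[j-r]$, user $r+i$ decodes $W_{i+1}$. As in the
successive-decoding bound of \cite{yu2019factor},
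\begin{align*}
 I(X;Z_{r+i},W_{i+1}\mid Z_{[r+i-1]},W_{[i]})
 &\ge I(X;W_{i+1}\mid Z_{[r+i]},W_{[i]})\\
 &=H(W_{i+1}\mid Z_{[r+i]},W_{[i]})=1-c_{r+i,i}.
\end{align*}
By the chain rule, these bounds add up to \eqref{eq:stair-info} with
$m=j-r+1$. Increasing $m$ cannot decrease the left side.

Security of user~1 gives $I(X;W_{2:m}\mid Z_1,W_1)=0$. The left side of
\eqref{eq:stair-info} therefore equals
\[
 I(X;Z_{2:j}\mid Z_1,W_{[m]})
 =(j-1)z-\Psi(j,m)-H(Z_{2:j}\mid Z_1,X,W_{[m]}),
\]
and rearranging gives \eqref{eq:stair-residual}. A relabeled code is again
a symmetric code with the same $a$, $\Psi$, and $c$, which proves the last
assertion.
\end{proof}

To treat small and large libraries together, we allow $r\le0$ in
\eqref{eq:sigma}, with the convention $\Psi(l,i)=c_{l,i}=0$ for $l\le0$.

\begin{corollary}[Security and Delivery Constraints]\label{cor:constraints}
For integers $r$ and $j$,
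\begin{align}
 \Psi(j,N)&\le(j-1)a+\sigma(r,j)
 &&\text{if }j\in[K-1]\text{ and }j-n\le r\le j,\label{eq:security}\\
 K-R&\le\sigma(r,K)
 &&\text{if }K-n\le r\le K-1.\label{eq:delivery}
\end{align}
\end{corollary}

\begin{proof}
For \eqref{eq:delivery}, set $j=K$. Suppose first that $r\ge1$. Complete
the $(r,j)$-staircase by letting every user $k>j$ request $W_2$. Since
$r\le K-1$, user $r+1$ requests $W_2$, so the demand is nonconstant.
Inequality \eqref{eq:security} follows from \eqref{eq:stair-residual} with
$m=N$, because entropy is nonnegative. Inequality \eqref{eq:delivery}
follows from \eqref{eq:stair-info}, whose left side is at most $R-1$ by
\eqref{eq:res-broadcast}.

If $r\le0$, then $j\le n$, so the case $r=1$ is available for the same $j$.
By \eqref{eq:monotone},
\[
 \sigma(r,j)=\sum_{l=2}^jc_{l,l-r}\ge\sum_{l=2}^jc_{l,l-1}=\sigma(1,j).
\]
The inequality for $r$ thus follows from the inequality for $r=1$.
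\end{proof}

\subsection{Two Opposite Staircases}

The next lemma shows that the correlation $\Psi(K-1,1)$ and the file
information $u$ compete for the same cache space.

\begin{lemma}[Opposite-Staircase Bound]\label{lem:opposite}
For $K\ge3$ and $N\ge2$,
\begin{equation}
 2\Psi(K-1,1)\le(K-2)\bigl[(K-1)a-u+c_{K,1}\bigr].
 \label{eq:opposite}
\end{equation}
\end{lemma}

\begin{proof}
For $r\in[K-2]$, put $g_r=\Psi(r+1,1)-\Psi(r,1)$. By \eqref{eq:c} and
\eqref{eq:sigma},
\begin{equation}
 \Psi(r+1,2)-\sigma(r,r+1)=g_r.
 \label{eq:g}
\end{equation}
Fix $r\in[K-2]$ and let $s=K-1-r$, which also lies in $[K-2]$. Let $X$ be
the broadcast for the demand
\[
 \bm d=(\underbrace{1,\ldots,1}_{r},\underbrace{2,\ldots,2}_{s},1).
\]
Users $1,\ldots,r+1$ form an $(r,r+1)$-staircase. Users $r+1,\ldots,K$ form
an $(s,s+1)$-staircase with files 1 and 2 exchanged. Apply
\eqref{eq:stair-residual} with $m=2$ to each, and use \eqref{eq:g}:
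\begin{align*}
 H(Z_{2:r+1}\mid Z_1,X,W_{[2]})&\le ra-g_r,\\
 H(Z_{r+2:K}\mid Z_{r+1},X,W_{[2]})&\le sa-g_s.
\end{align*}
The cache $Z_{r+1}$ belongs to $Z_{2:r+1}$, so the chain rule gives
\[
 H(Z_{2:K}\mid Z_1,X,W_{[2]})\le(K-1)a-g_r-g_s.
\]
Security of user~1 gives $I(W_{3:N};Z_1,X\mid W_{[2]})=0$. Hence
\begin{align*}
 u-c_{K,1}&=I(W_{3:N};Z_{[K]}\mid W_{[2]})\\
 &\le I(W_{3:N};Z_{[K]},X\mid W_{[2]})\\
 &=I(W_{3:N};Z_{2:K}\mid Z_1,X,W_{[2]})\\
 &\le(K-1)a-g_r-g_{K-1-r}.
\end{align*}
Sum over $r\in[K-2]$. Each $g_r$ occurs twice, and
$\sum_{r=1}^{K-2}g_r=\Psi(K-1,1)$. This proves \eqref{eq:opposite}.
\end{proof}

\section{A Two-File Construction}\label{sec:two-file}

\subsection{Parameters and Notation}

Let $N=2$ and fix $t\in\{0,\ldots,K-2\}$. We construct a code over a finite
field $\F_q$ in which a file, a cache, and a nonconstant-demand broadcast
consist of
\[
 f=\binom{K-2}t,\qquad\binom{K-1}t,\qquad\binom{K-1}{t+1}
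\]
symbols, respectively. The resulting pair $(M,R)$ is
\eqref{eq:new-points}.

Let $V=\F_q^K$ have basis $e_1,\ldots,e_K$, and put $\one=\sum_ke_k$. An
element of the exterior power $\Lambda^mV$ has one coordinate for each
$m$-subset of $[K]$. We set $\Lambda^{-1}V=0$. Let $\iota_k$ be contraction
with the $k$th coordinate functional. It satisfies
\begin{equation}
 \iota_k(v\wedge\alpha)=v(k)\,\alpha-v\wedge\iota_k\alpha,
 \qquad \iota_k\iota_k=0,
 \label{eq:contraction}
\end{equation}
where $v(k)$ is coordinate $k$ of $v\in V$. For any subspace $Q\subseteq V$,
it maps $\Lambda^mQ$ into $\Lambda^{m-1}Q$. Up to signs, $\iota_k\omega$ is
the list of coordinates of $\omega$ whose index sets contain $k$.

For a nonconstant demand $\bm d$, define
\[
 h_i=\sum_{k:\,d_k=i}e_k,\qquad i=1,2.
\]
These vectors are linearly independent, and $h_1+h_2=\one$. Fix a subspace
$Q_{\bm d}$ with $V=\langle h_1,h_2\rangle\oplus Q_{\bm d}$. Then
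$\dim\Lambda^tQ_{\bm d}=f$.

\subsection{Alternating Placement}

\begin{lemma}[Syndrome Map]\label{lem:syndrome}
If $q\ge2^K$, there is a linear map $\Theta:\Lambda^{t+1}V\to\F_q^f$ with
the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\Theta(\one\wedge\alpha)=0$ for every $\alpha\in\Lambda^tV$.
\item For every nonconstant $\bm d$, the map
$\theta_{\bm d}:\Lambda^tQ_{\bm d}\to\F_q^f$ given by
$\theta_{\bm d}\alpha=\Theta(h_1\wedge\alpha)$ is an isomorphism.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\overline V=V/\langle\one\rangle$, and let
$\rho:\Lambda^{t+1}V\to\Lambda^{t+1}\overline V$ be the induced map. Every
map of the form $\Theta=T\rho$ satisfies (i). The vector $h_1$ and a basis
of $Q_{\bm d}$ project to a basis of $\overline V$. Hence
$\alpha\mapsto\rho(h_1\wedge\alpha)$ is injective on $\Lambda^tQ_{\bm d}$,
and its matrix $E_{\bm d}$ has rank $f$. It follows that
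$\det(TE_{\bm d})$ is a nonzero polynomial in the entries of $T$. It is
linear in each row of $T$. The product of these polynomials over the
$2^K-2$ nonconstant demands has degree less than $q$ in each entry, so it
is nonzero at some $T$ over $\F_q$. This choice satisfies (ii).
\end{proof}

Fix a map $\Theta$ with properties (i) and (ii). It is surjective by (ii).
The server draws $\omega\in\Lambda^{t+1}V$ uniformly subject to
\begin{equation}
 \Theta\omega=W_1-W_2,
 \label{eq:syndrome}
\end{equation}
by adding an independent uniform element of $\ker\Theta$ to a fixed
preimage of $W_1-W_2$. User $k$ stores the $\binom{K-1}t$ symbols
\begin{equation}
 Z_k=\iota_k\omega.
 \label{eq:placement}
\end{equation}

\subsection{A Four-User Example}

For $K=4$ and $t=1$, the field $\F_5$ suffices. Write $\rho\omega$ as
$\tau_{12}\,e_1\wedge e_2+\tau_{23}\,e_2\wedge e_3+\tau_{31}\,e_3\wedge e_1$
in the basis $e_1,e_2,e_3$ of $\overline V$, and take
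\[
 \Theta\omega=\begin{pmatrix}\tau_{12}-\tau_{23}\\
 \tau_{23}-\tau_{31}\end{pmatrix}
 =\begin{pmatrix}
 \omega_{12}-\omega_{23}-\omega_{14}+2\omega_{24}-\omega_{34}\\
 \omega_{13}+\omega_{23}-\omega_{14}-\omega_{24}+2\omega_{34}
 \end{pmatrix}.
\]
Here $\omega_{jk}$ is the coefficient of $e_j\wedge e_k$ in $\omega$ for
$j<k$. Property (ii) requires that
$e_1\wedge e_2+e_2\wedge e_3+e_3\wedge e_1$ not be a multiple of $h_1$ in
$\Lambda^2\overline V$. This holds because the three coordinates of $h_1$
in $\overline V$ sum to $\pm1$, $\pm2$, or $\pm3$, which is nonzero in
$\F_5$.

Each file has two symbols, and each user stores the three symbols
$\omega_{jk}$ that carry its index. For the demand $(1,1,1,2)$, put
\[
 \theta=\begin{pmatrix}-1&2\\-1&-1\end{pmatrix},\qquad
 \begin{pmatrix}A_1\\A_2\end{pmatrix}=\theta^{-1}W_1,
\]
and send
\[
 X_1=\omega_{12}-\omega_{13}+\omega_{23},\qquad
 X_2=\omega_{13}+A_1,\qquad X_3=\omega_{23}+A_2.
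\]
Each of users 1, 2, and 3 stores two of the three terms of $X_1$. It
therefore knows $\omega_{13}$ and $\omega_{23}$ and recovers $W_1$.
By \eqref{eq:syndrome}, user~4 recovers
\[
 W_2=\theta\begin{pmatrix}X_2+\omega_{34}-\omega_{14}\\
 X_3+\omega_{34}-\omega_{24}\end{pmatrix}
 -\begin{pmatrix}X_1\\0\end{pmatrix}.
\]
Up to signs, this broadcast is the general rule below with
$Q_{\bm d}=\langle e_1,e_2\rangle$.

\subsection{Delivery by Decomposition}

For a constant demand, the server sends the requested file. For a
nonconstant demand, there is a unique decomposition
\begin{equation}
 \omega=\alpha_0+h_1\wedge\alpha_1+h_2\wedge\alpha_2
 +h_1\wedge h_2\wedge\alpha_3
 \label{eq:decomposition}
\end{equation}
with $\alpha_0\in\Lambda^{t+1}Q_{\bm d}$,
$\alpha_1,\alpha_2\in\Lambda^tQ_{\bm d}$, and
$\alpha_3\in\Lambda^{t-1}Q_{\bm d}$. Define the padded files
\[
 Y_i=\alpha_i-\theta_{\bm d}^{-1}W_i,\qquad i=1,2,
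\]
and broadcast
\begin{equation}
 X_{\bm d}=(\alpha_0,Y_1).
 \label{eq:broadcast}
\end{equation}
This takes $\binom{K-2}{t+1}+\binom{K-2}t=\binom{K-1}{t+1}$ symbols, which
is at least the length $f$ of a constant-demand broadcast.

Since $h_2=\one-h_1$, Lemma~\ref{lem:syndrome}(i) gives
\begin{equation}
 \Theta(h_2\wedge\alpha)=-\theta_{\bm d}\alpha,\qquad
 \Theta(h_1\wedge h_2\wedge\alpha')=0
 \label{eq:theta-rules}
\end{equation}
for $\alpha\in\Lambda^tQ_{\bm d}$ and $\alpha'\in\Lambda^{t-1}Q_{\bm d}$.
Applying $\Theta$ to \eqref{eq:decomposition} yields
$W_1-W_2=\Theta\alpha_0+\theta_{\bm d}(\alpha_1-\alpha_2)$, that is,
\begin{equation}
 Y_2=Y_1+\theta_{\bm d}^{-1}\Theta\alpha_0.
 \label{eq:two-forms}
\end{equation}
Thus, for either $i$, the broadcast and the pair $(\alpha_0,Y_i)$ determine
each other.

\subsection{Decoding and Security}

\begin{theorem}[Two-File Achievability]\label{thm:two-file}
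For $N=2$, $K\ge3$, and $t\in\{0,\ldots,K-2\}$, the code above satisfies
\eqref{eq:decode} and \eqref{eq:secure} for every demand. Hence every point
in \eqref{eq:new-points} is achievable.
\end{theorem}

\begin{proof}
Fix a nonconstant demand and a user $k$. Put $i=d_k$ and $i'=3-i$, so that
$h_i(k)=1$ and $h_{i'}(k)=0$.

Apply $\iota_k$ to \eqref{eq:decomposition}. By \eqref{eq:contraction},
$Z_k$ equals $\iota_k\alpha_0+\alpha_i$ plus terms that contain a factor
$h_1$ or $h_2$. The $\Lambda^tQ_{\bm d}$ component of $Z_k$ is therefore
$\iota_k\alpha_0+\alpha_i$. The user reads $\alpha_0$ from the broadcast
and obtains $\alpha_i$. It also knows $Y_i$ by \eqref{eq:two-forms}, so it
recovers $W_i=\theta_{\bm d}(\alpha_i-Y_i)$.

For security, take $\beta\in\Lambda^tQ_{\bm d}$ and define
\[
 \eta=h_{i'}\wedge\iota_k(h_i\wedge\beta)
 =h_{i'}\wedge\beta-h_{i'}\wedge h_i\wedge\iota_k\beta.
\]
The first expression and \eqref{eq:contraction} give $\iota_k\eta=0$. The
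second shows that adding $\eta$ to $\omega$ changes only the components
$\alpha_{i'}$ and $\alpha_3$. Translation by $\eta$ thus preserves
$(Z_k,\alpha_0,\alpha_i)$. By \eqref{eq:theta-rules},
$\Theta\eta=(-1)^i\theta_{\bm d}\beta$, which takes every value in $\F_q^f$
as $\beta$ varies.

Consider two library values with the same value of $W_i$. For a suitable
$\beta$, translation by $\eta$ is a bijection between the two solution sets
of \eqref{eq:syndrome}. It preserves $Z_k$ and $(\alpha_0,Y_i)$, and hence
$X_{\bm d}$. Given the library, $\omega$ is uniform on its solution set.
The conditional distribution of $(Z_k,X_{\bm d})$ therefore depends on the
library only through $W_i$. Since the files are independent,
\eqref{eq:secure} follows.

Applying this conclusion to one nonconstant demand with $d_k=1$ and one
with $d_k=2$ shows that $Z_k$ is independent of $(W_1,W_2)$. Sending $W_i$
in the clear under a constant demand is then secure, because
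$(Z_k,W_i)$ is independent of $W_{3-i}$.
\end{proof}

\section{The Low-Memory Bound for Any Number of Users}\label{sec:low}

We return to a symmetric code with $N\ge2$ and $K\ge3$, and to the notation
of Section~\ref{sec:local}.

\subsection{Summing the Staircases}

Arrange the quantities $c_{j,i}$ in a $K\times n$ array. The saving
$\sigma(r,j)$ collects entries along the diagonal on which the two indices
differ by $r$. We use every diagonal once. A diagonal that reaches row $K$
bounds the rate, and a diagonal that ends earlier enters a security
constraint.

\begin{lemma}[Diagonal Sum]\label{lem:diagonal}
For $K\ge3$ and $N\ge2$,
\begin{equation}
 n(K-R)\le\binom{K-1}2a+u.
 \label{eq:first}
\end{equation}
\end{lemma}

\begin{proof}
Add \eqref{eq:security} for $j=1,\ldots,K-1$ with $r=j-n$, and
\eqref{eq:delivery} for the $n$ values $r=K-n,\ldots,K-1$. This gives
\begin{equation}
 n(K-R)+\sum_{j=1}^{K-1}\Psi(j,N)
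 \le\binom{K-1}2a+\sum_{r=1-n}^{K-1}\sigma\bigl(r,\min\{r+n,K\}\bigr).
 \label{eq:summed}
\end{equation}
For $j\in[K]$ and $i\in[n]$, the term $c_{j,i}$ occurs exactly once in the
last sum, namely for $r=j-i$. By \eqref{eq:c}, that sum equals
\[
 \sum_{j=1}^{K-1}\Psi(j,1)+\sum_{j=1}^K\sum_{i=1}^nc_{j,i}
 =\sum_{j=1}^{K-1}\Psi(j,N)+u.
\]
The terms $\Psi(j,N)$ cancel in \eqref{eq:summed}.
\end{proof}

Since $u\le n$ and $a\le M-1$, Lemma~\ref{lem:diagonal} implies
\begin{equation}
 R\ge K-1-\binom{K-1}2\frac{M-1}{N-1}.
 \label{eq:second-line}
\end{equation}
For $N=2$, this is the converse of \cite[Theorem~4]{fang2025secure}.

\subsection{The Cost of Repeated Requests}

Define
\[
 \gamma=(N-2)(K-2)-2=n(K-2)-K.
\]

\begin{lemma}[Repeated-Request Bound]\label{lem:repeated}
For $K\ge3$ and $N\ge2$,
\begin{equation}
 2n(K-R)\le2n\binom{K-1}2a-\gamma u.
 \label{eq:second}
\end{equation}
\end{lemma}

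\begin{proof}
Inequality \eqref{eq:delivery} with $r=K-1$ reads
\begin{equation}
 K-R\le\Psi(K-1,1)+c_{K,1}.
 \label{eq:last-staircase}
\end{equation}
Combining it with Lemma~\ref{lem:opposite} gives
\[
 2(K-R)\le(K-1)(K-2)a-(K-2)u+Kc_{K,1}.
\]
Multiply by $n$ and use $nc_{K,1}\le u$ from \eqref{eq:u-range}.
\end{proof}

\subsection{Eliminating the Placement Information}

\begin{proof}[Proof of the low-memory bound \eqref{eq:low}]
Let $N,K\ge3$ and $(N,K)\ne(3,3)$, so that $\gamma\ge0$. By
Proposition~\ref{prop:sym}, it suffices to treat symmetric codes. Add
$\gamma$ times \eqref{eq:first} to \eqref{eq:second}. The terms in $u$
cancel, leaving
\[
 (\gamma+2)\,n(K-R)\le(\gamma+2n)\binom{K-1}2a.
\]
Here $\gamma+2=(N-2)(K-2)>0$ and $\gamma+2n=K(N-2)$. Therefore
\[
 n(K-R)\le\frac K{K-2}\binom{K-1}2a=\binom K2a\le\binom K2(M-1),
\]
which is \eqref{eq:low}.
\end{proof}

\begin{remark}[The Exceptional System]\label{rem:exception}
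For $N=K=3$ we have $\gamma=-1$, so $u$ cannot be eliminated in this way.
The same lemmas then give the two three-file bounds of
\cite{fang2026three}. Inequality \eqref{eq:second} and $u\le2$ give
$4(3-R)\le4a+2$, hence $M+R\ge7/2$. Lemma~\ref{lem:opposite} reads
$2\Psi(2,1)+c_{3,2}\le2a$. With \eqref{eq:last-staircase} and
\eqref{eq:monotone}, this gives $3-R\le2a$, hence $2M+R\ge5$.
\end{remark}

\section{The High-Memory Bound for Any Number of Users}\label{sec:high}

This section needs no symmetry. The argument extends the recovery-star and
pivot method of \cite{fang2026three} to $K-1$ stars, using the demands of
\cite[Theorem~4]{fang2026joint}. We condition on the same pivot broadcast
in every step.

\subsection{Recovery Stars with a Common Pivot}

For $k\in[K-1]$ and $i\in\{2,\ldots,N\}$, let $B_{k,i}$ be the broadcast
when user $k$ requests $W_i$ and all other users request $W_1$. Define the
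stars and the pivot by
\[
 \cB_k=(B_{k,2},\ldots,B_{k,N}),\qquad P=B_{1,2}.
\]
The pair $(Z_k,\cB_k)$ determines $W_{2:N}$.

Let $2\le k\le K$. The tuple $\cB_{[k-1]}$ consists of $(k-1)n$ broadcasts,
one of which is $P$. User $k$ requests $W_1$ in each of the corresponding
demands. Applying \eqref{eq:res-broadcast} to the broadcasts other than $P$
gives
\begin{equation}
 H(\cB_{[k-1]}\mid Z_k,W_1,P)\le\delta_k,\qquad
 \delta_k:=\bigl((k-1)n-1\bigr)(R-1).
 \label{eq:excess}
\end{equation}

\begin{lemma}[Joint Entropy of the Stars]\label{lem:stars}
For $K\ge3$ and $N\ge2$,
\begin{equation}
 (K-1)n-1-\sum_{k=2}^{K-1}\delta_k
 \le H(\cB_{[K-1]}\mid W_1,P)\le M-1+\delta_K.
 \label{eq:stars}
\end{equation}
\end{lemma}

\begin{proof}
User $K$ requests $W_1$ under $P$, so \eqref{eq:res-cache} and
\eqref{eq:excess} give
\[
 H(\cB_{[K-1]}\mid W_1,P)
 \le H(Z_K\mid W_1,P)+H(\cB_{[K-1]}\mid Z_K,W_1,P)\le M-1+\delta_K.
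\]

For the lower bound, we add the stars one at a time. User~1 requests $W_2$
under $P$, so $(Z_1,P)$ is independent of $(W_1,W_{3:N})$. Hence
\[
 H(\cB_1\mid W_1,P)\ge H(\cB_1\mid Z_1,W_1,P)
 \ge H(W_{3:N}\mid Z_1,W_1,P)=n-1.
\]
For $2\le k\le K-1$, user $k$ requests $W_1$ under $P$, so \eqref{eq:view}
gives $H(W_{2:N}\mid Z_k,W_1,P)=n$. Since $P$ belongs to $\cB_{[k-1]}$,
\begin{align*}
 H(\cB_k\mid W_1,\cB_{[k-1]})
 &\ge H(\cB_k\mid Z_k,W_1,\cB_{[k-1]})\\
 &\ge H(W_{2:N}\mid Z_k,W_1,\cB_{[k-1]})\\
 &\ge H(W_{2:N}\mid Z_k,W_1,P)-H(\cB_{[k-1]}\mid Z_k,W_1,P)\\
 &\ge n-\delta_k.
\end{align*}
The chain rule completes the proof.
\end{proof}

\begin{proof}[Proof of the high-memory bound \eqref{eq:high}]
By \eqref{eq:stars}, $M+\sum_{k=2}^K\delta_k\ge(K-1)n$. It remains to note
that
\[
 \sum_{k=2}^K\delta_k=\left[\binom K2n-(K-1)\right](R-1).\qedhere
\]
\end{proof}

\subsection{Completion of the Main Theorem}

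\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The points $P_0=(1,K)$ and $P_1=(1+n/(K-1),K/2)$ of
Proposition~\ref{prop:known} satisfy \eqref{eq:low} with equality. Memory
sharing between them proves \eqref{eq:main-low}. The lower bound
\eqref{eq:second-line} exceeds the line in \eqref{eq:main-low} by
$(K-1)(M-1)/n-1$, which is positive when $M>1+n/(K-1)$.

(ii) The coefficient of $R-1$ in \eqref{eq:high} is $(K-1)(Kn-2)/2>0$.
Together with $R\ge1$, that bound shows that $R^\star_{N,K}(M)$ is at least
the right side of \eqref{eq:main-high} for every $M\ge1$. Equality holds in
\eqref{eq:high} at the achievable points
\[
 P_{K-2}=\left(1+\frac{n(K-2)}2,\ \frac K{K-1}\right)
 \qquad\text{and}\qquad(n(K-1),1).
\]
Memory sharing attains the segment between them, and the second code can
be used at any larger memory.

(iii) Let $N=2$. Theorem~\ref{thm:two-file} with $t=0$ and $t=1$ gives the
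points
\[
 (1,K-1),\qquad\left(\frac{K-1}{K-2},\ \frac{K-1}2\right).
\]
Both meet \eqref{eq:second-line} with equality, which proves
\eqref{eq:main-two}. With $t=K-3$ and $t=K-2$, it gives the points
\[
 \left(\frac{K-1}2,\ \frac{K-1}{K-2}\right),\qquad(K-1,1).
\]
Both meet \eqref{eq:high} with equality, so \eqref{eq:main-high} holds for
all $M\ge(K-1)/2$. For $K=4$, the two ranges are $[1,3/2]$ and
$[3/2,\infty)$, and the two formulas combine to \eqref{eq:main-four}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Both supporting lines of the three-user tradeoff are instances of bounds
that hold for any $K\ge3$ and are tight on a segment. The high-memory bound
holds for every library size. The low-memory bound holds whenever
$(N-2)(K-2)\ge2$, so among systems with at least three files it fails only
for $N=K=3$. Its proof uses repeated requests to charge for the file
information that the caches hold jointly. For two files, alternating
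placement extends both optimal segments and completes the four-user
tradeoff.

The optimal rate between the two segments remains unknown for $K\ge4$ and
$(N,K)\ne(2,4)$. The smallest open two-file case is $K=5$ with
$4/3<M<2$, where the points \eqref{eq:new-points} and memory sharing give
$M+R=10/3$.

\appendices
\section{The Known Codes of Proposition~\ref{prop:known}}

\subsection*{Difference Sharing}

This is the scheme of \cite{fang2026joint} with its request masks removed.
Fix $t\in\{0,\ldots,K-1\}$, and let a file consist of $f=\binom{K-1}t$
symbols of a sufficiently large field. Below, $T$ ranges over the
$t$-subsets of $[K]$ and $U$ over the $(t+1)$-subsets. Choose vectors
$g_T\in\F_q^f$ such that any $f$ of them are linearly independent.

Put $Y_{1,T}=0$. Independently for each $i\ge2$, draw symbols $(Y_{i,T})_T$
uniformly subject to $\sum_TY_{i,T}\,g_T=W_i-W_1$. Draw independent uniform
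keys $\kappa_U$. For each user $k$, define $(v_{k,T})_{T\not\ni k}$ by
$\sum_{T\not\ni k}v_{k,T}\,g_T=W_1$. User $k$ stores the shares $Y_{i,T}$
with $i\ge2$ and $k\in T$, and the masks $\kappa_{T\cup\{k\}}-v_{k,T}$ with
$k\notin T$. For every $U$, the server sends
\[
 X_U=\kappa_U+\sum_{l\in U}Y_{d_l,U\setminus\{l\}}.
\]
Counting symbols gives the point $P_t$.

For $k\notin T$, user $k$ subtracts cached symbols from $X_{T\cup\{k\}}$ and
obtains $y_T=Y_{d_k,T}+v_{k,T}$. It decodes by
\[
 W_{d_k}=\sum_{T\not\ni k}y_T\,g_T+\sum_{T\ni k}Y_{d_k,T}\,g_T.
\]
Conversely, this equation determines the $y_T$, and hence all $X_U$ with
$k\in U$, from the cache and $W_{d_k}$. For each fixed library, the cached
shares are uniform. Each key occurs in exactly one of the cached masks and
the symbols $X_U$ with $k\notin U$. The cache and these symbols are
therefore jointly uniform. The conditional distribution of the user's
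observation thus depends only on $W_{d_k}$, which gives \eqref{eq:secure}.

\subsection*{Unit Rate}

The following code attains the endpoint of \cite{fang2025secure}. Split
each file independently into uniform additive shares,
$W_i=\sum_{l=1}^KY_{i,l}$. User $k$ stores the $n(K-1)$ differences
$Y_{i,l}-Y_{1,l}$ with $i\ge2$ and $l\ne k$. The server sends
\[
 X_{\bm d}=\sum_{l=1}^KY_{d_l,l}
 =W_{d_k}+\sum_{l\ne k}\bigl(Y_{d_l,l}-Y_{d_k,l}\bigr).
\]
The last sum is a function of $Z_k$, so user $k$ decodes. Its observation
is a function of $(Z_k,W_{d_k})$, and $Z_k$ is independent of the library.
Hence \eqref{eq:secure} holds.

\end{document}
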